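# COMPASS SEARCH CAN CONVERGE TO A NONDEGENERATE SADDLE POINT FROM AN OPEN SET OF STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistart methods built on direct search, such as GLODS, report the limits of their surviving searches as local minimizers, although the theory only guarantees stationarity. For gradient and coordinate descent, a random start is known to exclude nondegenerate saddle points. We prove that it does not do so for compass search. In every dimension $n\ge 6$ we construct a nondegenerate indefinite quadratic and an open cone of starting points from which compass search, with a sufficiently large initial step, converges R-linearly to the saddle. The result covers step halving, with or without step doubling, under complete polling and under opportunistic polling in the two usual orders. It persists under small $C^2$ perturbations of the objective. On a suitable polytope, the probability that a uniform start converges to the saddle is arbitrarily close to one. The examples are very badly scaled and assume exact arithmetic. We also give a condition on the Hessian under which a saddle is avoided almost surely.

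**Key words.** Direct-search methods, compass search, multistart strategies, saddle points, random initialization.

**AMS subject classifications.** 90C56, 90C26, 90C30.

## 1. Introduction.

We are interested in the local minimizers of the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subseteq\mathbb R^n,$$

where $f$ is smooth but only its values are available. A common approach is to run a direct search from several starting points and to collect the limits. GLODS, proposed by Custódio and Madeira [7], refines this approach by merging searches that come close to each other, with the aim of finishing with one search per local minimizer. In its implementation each search is a compass search, and a search whose step size falls below a tolerance is counted as a local minimizer.

The convergence theory of such searches gives first-order stationarity [5, 10, 15], and so does the analysis in [7]. Counting limits as minimizers therefore rests on a further premise: convergence to a saddle is an accident, which a random starting point will prevent.

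For first-order methods this premise is a theorem. Lee et al. [11] proved that gradient descent, coordinate descent and related methods, with suitable step sizes, reach a strict saddle only from a set of measure zero. Muşat and Boumal [13] treat varying step sizes. These proofs use stable manifolds of smooth maps. They do not apply to compass search, whose iteration is a discontinuous piecewise translation.

For pattern search, Abramson [1] established nonnegative curvature along the poll directions at limit points. He also gave examples of convergence to a saddle from particular starting points. Other limits of direct-search theory are exhibited in [4, 9, 12]. Second-order stationarity or local optimality can be secured by enriching the set of trial points [2, 3, 6, 8]. To our knowledge, it has remained open whether a random start suffices for the basic method.

We show that it does not. For every $n\ge6$, a nondegenerate saddle of a quadratic function attracts an open cone of starting points, provided the initial step is large enough relative to the distance to the saddle (Theorem 3.6). The step is halved after failures and is either kept or doubled after successes. Polling is complete, or opportunistic in one of the two usual orders. These choices include the poll step implemented in [7].

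The phenomenon holds on an open set of $C^2$ functions, so no genericity assumption on $f$ removes it (Corollary 4.1). On a suitable polytope it affects all but an arbitrarily small fraction of the feasible starting points (Corollary 4.2). Our examples are very badly scaled, and we make no claim about floating-point runs.

The main difficulty is that a random start randomizes the position of the saddle relative to the mesh, and does so again at every refinement. An attracting saddle must hold the iterates for every such position (Proposition 4.3), although each accepted step decreases $f$. We achieve this by making the poll step act as a feedback controller that steers the iterates back to a ridge of the function. Two ingredients are borrowed from other areas. Widely separated weights are used to sequence the moves of a local search, as in the hardness constructions of [14]. The controller is a relay of the kind studied in sliding-mode control [16].

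Section 2 describes the algorithm and the objective function. Section 3 contains the convergence analysis. Section 4 draws the consequences for random starting points, and Section 5 gives some concluding remarks.

## 2. Compass search and an attracting saddle.

Let $e_1,\dots,e_n$ be the coordinate vectors. The method uses a forcing term $\rho(\alpha)\ge0$, with $\rho\equiv0$ corresponding to simple decrease. When there are constraints, $f$ is set to $+\infty$ outside $\Omega$.

ALGORITHM 2.1 (**Compass search**).

**Initialization.** Choose $x_0$, $\alpha_0>0$, $\gamma\in\{1,2\}$ and a polling rule.

**For** $k=0,1,2,\dots$

1. **Poll step:** Call $d\in\{\pm e_1,\dots,\pm e_n\}$ *improving* if $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$. If there is an improving direction, let the polling rule select one, set $x_{k+1}=x_k+\alpha_kd$, and call the iteration successful. Otherwise set $x_{k+1}=x_k$.
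2. **Step size update:** Set $\alpha_{k+1}=\gamma\alpha_k$ after a successful iteration and $\alpha_{k+1}=\alpha_k/2$ after an unsuccessful one.

We consider three *standard polling rules*. Complete polling selects an improving direction with least function value, breaking ties arbitrarily. Opportunistic polling selects the first improving direction in one of the orders

$$e_1,\dots,e_n,-e_1,\dots,-e_n\qquad\text{or}\qquad e_1,-e_1,\dots,e_n,-e_n. \tag{2.1}$$

The experiments in [7] use opportunistic polling on the columns of $[I\ \ {-I}]$, simple decrease, step halving and $\gamma=2$. With one initial point and no later search points, that version of GLODS is exactly Algorithm 2.1. Indeed, the only active point is the best stored point, and its comparison radius covers all its poll points. A poll point that does not improve on it is discarded, and one that does replaces it.

### 2.1. The objective function.

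Fix $n\ge6$ and $\gamma\in\{1,2\}$. Let $\eta>0$ be small, and put

$$\varepsilon=\eta^2,\qquad \varepsilon_j=\varepsilon^{\min\{j,3\}},\qquad A=\frac{20}{\sqrt{n-5}},\qquad M=\begin{pmatrix}50&30\\30&20\end{pmatrix},\qquad h=\begin{pmatrix}-0.7\\1.2\end{pmatrix}.$$

In the construction, $x_1,\dots,x_n$ denote the coordinates of a point $x$. Define the linear forms $t=\gamma x_3$, $\xi=(x_1,x_2)^\top-th$, and

$$\begin{aligned}
r_1&=9x_1+4x_2+2t+\varepsilon x_4,\\
r_2&=-3x_1-9t+\varepsilon^2x_5,\\
r_j&=-At+\varepsilon^3x_{j+3}\qquad(3\le j\le n-3).
\end{aligned}$$

The objective function is

$$q(x)=\tfrac12\|r\|^2+\tfrac{\varepsilon}{2}\left(t^2-\xi^\top M\xi\right). \tag{2.2}$$

The forms $(r,t,\xi)$ are a coordinate system and $M$ is positive definite. Hence the origin is a nondegenerate saddle of $q$, and the Hessian has exactly two negative eigenvalues.

It is convenient to work with

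$$s=\varepsilon t,\qquad p=\varepsilon M\xi,\qquad w=A\sum_{j\ge3}r_j,\qquad \tau=242.5 .$$

Since $Mh=(1,3)^\top$, unit moves of the first three variables have the following effects.

| Move | Change in $(r_1,r_2)$ | Change in $p$ | Other changes |
|---|---|---|---|
| $x_1\to x_1+1$ | $(9,-3)$ | $\varepsilon(50,30)$ | none |
| $x_2\to x_2+1$ | $(4,0)$ | $\varepsilon(30,20)$ | none |
| $t\to t-1$ | $(-2,9)$ | $\varepsilon(1,3)$ | $r_j\to r_j+A$ for $j\ge3$, $w\to w+400$, $s\to s-\varepsilon$ |

Expanding (2.2) gives, for every real $b$,

$$\begin{aligned}
q(x+be_1)-q(x)&=b\,(9r_1-3r_2-p_1)+(45-25\varepsilon)b^2,\\
q(x+be_2)-q(x)&=b\,(4r_1-p_2)+(8-10\varepsilon)b^2,\\
q(x-\tfrac b\gamma e_3)-q(x)&=b\,(-2r_1+9r_2+w-s-h^\top p)+(\tau-0.95\varepsilon)b^2,\\
q(x+be_{j+3})-q(x)&=b\,\varepsilon_jr_j+\tfrac12\varepsilon_j^2b^2 .
\end{aligned} \tag{2.3}$$

We call $\pm e_1,\pm e_2,\pm e_3$ the *coarse* directions and the others *fine*. An iteration is *quiet* if it is unsuccessful or accepts a fine direction. A *tick* is an iteration that accepts $-e_3$.

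The mechanism is as follows. Quiet iterations drive the residuals $r_j$ towards zero. Once $r_1,r_2$ are small, any step in $x_1$ or $x_2$ costs a multiple of $\alpha^2$, which hides the weak negative curvature. A tick cancels this cost for $e_1$ and $e_2$, so the small vector $p$ decides whether one of them is accepted. An accepted step along $e_1$ then forces a move twice as long along $-e_2$. This last move is not dictated by the negative curvature, and it is what holds the iterates near the ridge $\xi=0$.

## 3. Convergence analysis.

Throughout this section the problem is unconstrained and the polling rule is standard. Constants hidden in $O(\cdot)$ depend only on $n$, and $\eta$ is taken small enough in terms of $n$. The letter $R$ denotes constants that may also depend on $\eta$ and may change from line to line. The number $\delta>0$ below is chosen last, in terms of $n$ and $\eta$.

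ASSUMPTION 3.1. *For all $x\in\mathbb R^n$ and $\alpha>0$, $|f(x)-q(x)|\le\delta\|x\|^2$ and $0\le\rho(\alpha)\le\delta\alpha^2$.*

At a state $(x,\alpha)$ of the algorithm, write $\Delta(d)=q(x+\alpha d)-q(x)$. The map $x\mapsto(r,s,p)$ is a linear isomorphism, so $\|(r,s,p)\|\le\alpha/\eta$ implies $\|x\|\le R\alpha$. For $\delta$ small enough, every such state and every poll direction therefore satisfy

$$|f(x+\alpha d)-f(x)-\Delta(d)|+\rho(\alpha)\le\tfrac12\varepsilon^7\alpha^2. \tag{3.1}$$

Thus $d$ is improving if $\Delta(d)<-\varepsilon^7\alpha^2$, and it is not improving if $\Delta(d)\ge\varepsilon^7\alpha^2$. Complete polling selects a direction that minimizes $\Delta$ up to $\varepsilon^7\alpha^2$.

The arguments below proceed by induction on the iterations. Every state they produce has $\|(r,s,p)\|=O(\alpha)$, so (3.1) is always available for the next iteration.

### 3.1. Quiet iterations.

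LEMMA 3.1. *Consider consecutive quiet iterations that satisfy (3.1) and start at a point $x^0$ with residuals $r^0$. Then $s$ and $p$ stay constant, and the following hold.*

1. *A fine direction that moves $r_j$ away from zero is not improving. If $|r_j|\ge\varepsilon_j\alpha$, the direction that moves $r_j$ towards zero is improving.*
2. *Each $r_j$ stays within $2\varepsilon_j\alpha$ of the interval between $0$ and $r_j^0$, where $\alpha$ is the current step size. From the first unsuccessful iteration on, $|r_j|\le2\varepsilon_j\alpha$.*
3. *The iterates satisfy $\|x\|\le R\|x^0\|$. If the step sizes are bounded away from zero, there are only finitely many of these iterations.*

*Proof.* A fine step changes a single $r_j$, by $\varepsilon_j\alpha$, and leaves $s,p$ unchanged. Item 1 follows from the last line of (2.3), since $\varepsilon_j^2/2>\varepsilon^7$. It is valid at any state satisfying (3.1).

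An accepted fine step therefore moves $r_j$ towards zero and overshoots by at most $\varepsilon_j\alpha$. It does not decrease $\alpha$. At an unsuccessful iteration, $|r_j|<\varepsilon_j\alpha$ for all $j$, and then $\alpha$ is halved. Item 2 follows by induction.

For $y$ in the span of the fine directions and $\delta\le\varepsilon^6/8$, Assumption 3.1 gives

$$f(x^0+y)-f(x^0)\ge\tfrac14\varepsilon^6\|y\|^2-R\|x^0\|\left(\|y\|+\|x^0\|\right).$$

Since $f$ does not increase, $\|y\|\le R\|x^0\|$ at every iterate. All step sizes have the form $2^m\alpha_0$. If they are bounded below, the iterates lie in a bounded part of a translated lattice. Only finitely many iterations are then successful, and an infinite run would force $\alpha\to0$. □

The vector $p$ will be measured by

$$N(p)=\max\{L_1(p),L_2(p),L_3(p)\},\qquad L_1=-p_1,\quad L_2=p_2-\tfrac34p_1,\quad L_3=\tfrac15(2p_1-p_2).$$

These forms have rank two and satisfy $5L_1+4L_2+20L_3=0$. Hence $N(p)\ge0$ and $\|p\|=O(N(p))$. Put $K=12+650/A$.

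DEFINITION 3.2. *A state $(x,\alpha)$ is ready if, with $a=\gamma\alpha$:*

1. *$N(p)\le\eta s$;*
2. *$0<s\le490a$;*
3. *$|r_1|,|r_2|\le K\varepsilon a$;*
4. *either $|r_j|\le K\varepsilon a$ for all $j\ge3$, or else $\gamma=1$, $r_j\ge0$ for all $j\ge3$, and $w\le s+160a$.*

LEMMA 3.3. *From a ready state, the algorithm performs finitely many quiet iterations and then a tick. Immediately before the tick, with $a=\gamma\alpha$,*

$$240a\le s\le490a,\qquad r_1,r_2=O(\varepsilon a),\qquad r_j\ge-O(\varepsilon a)\ \ (j\ge3),\qquad w\le s-\tau a+O(\eta a). \tag{3.2}$$

*If $\gamma=2$, then also $r_j=O(\varepsilon a)$ for all $j$.*

*Proof.* Let $a=\gamma\alpha$ refer to the current step size. As long as the iterations are quiet, Lemma 3.1 gives

$$r_1,r_2=O(\varepsilon a),\qquad r_j\ge-O(\varepsilon a)\ \ (j\ge3),\qquad w\le s+161a,$$

and it gives $r=O(\varepsilon a)$ when $\gamma=2$.

The inequality $s\le490a$, and with it $p=O(\eta a)$, also persists. Successful iterations do not decrease $a$. At an unsuccessful iteration $r=O(\varepsilon a)$ and $-e_3$ is not improving. By (2.3), this implies $s\le(\tau+O(\eta))a\le245a$ before $a$ is halved.

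At all these states, (2.3) yields

$$\Delta(\pm e_1),\ \Delta(\pm e_2)\ge(8-O(\eta))\alpha^2,\qquad \Delta(e_3)\ge(\tau-161-O(\eta))a^2 .$$

The only coarse direction that can be accepted is therefore $-e_3$. Since $a\ge s/490$, Lemma 3.1 shows that it is eventually accepted.

At that iteration $\Delta(-e_3)<\varepsilon^7\alpha^2$, which gives the last inequality in (3.2). Since $w\ge-O(\varepsilon a)$, it also gives $s\ge240a$. □

### 3.2. The response to a tick.

LEMMA 3.4. *Consider a tick as in Lemma 3.3, and let $a$ and $p$ be the values immediately before it. After finitely many further iterations, none of which changes $x_3$, the algorithm reaches a state satisfying items 2–4 of Definition 3.2. In the meantime $(x_1,x_2)$ has changed in one of three ways.*

* *Case 0: by $(0,0)$. This occurs only if $p_1,p_2\le O(\varepsilon a)$.*
* *Case 1: by $a(1,-2)$. This occurs only if $p_1\ge-O(\varepsilon a)$.*
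* *Case 2: by $a(0,1)$. This occurs only if $p_1\le p_2+O(\varepsilon a)$.*

*At most three coarse steps are taken, and they immediately follow the tick. The step size stays at least $a$.*

*Proof.* Measure $r,s,p,w,\alpha$ in units of $a$, and $\Delta$ in units of $a^2$. For either value of $\gamma$, the step size after the tick is $\alpha=1$. By (3.2), the state then satisfies

$$(r_1,r_2)=(-2,9)+O(\varepsilon),\qquad r_j\ge A-O(\varepsilon)\ \ (j\ge3),\qquad 400-O(\varepsilon)\le w\le s+157.5+O(\eta),$$

with $239\le s\le490$. Each coarse step changes $p$ by $O(\varepsilon)$, so $p=O(\eta)$ throughout.

**The case $\gamma=1$.** As long as $\alpha=1$ and $w$ is unchanged, (2.3) gives, up to errors $O(\eta)$,

$$\Delta(\pm e_1)=45\pm(9r_1-3r_2),\qquad \Delta(\pm e_2)=8\pm4r_1,$$

$$\Delta(e_3)\ge85+2r_1-9r_2,\qquad \Delta(-e_3)\ge152.5-2r_1+9r_2 .$$

The last bound excludes $-e_3$ at every state met below. The other expressions take the following values.

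| $(r_1,r_2)$ | $\Delta(e_1)$ | $\Delta(-e_1)$ | $\Delta(e_2)$ | $\Delta(-e_2)$ | Lower bound on $\Delta(e_3)$ |
|---|---|---|---|---|---|
| $(-2,9)$ | 0 | 90 | 0 | 16 | 0 |
| $(2,9)$ | 36 | 54 | 16 | 0 | 8 |
| $(7,6)$ | 90 | 0 | 36 | $-20$ | 45 |
| $(3,6)$ | 54 | 36 | 20 | $-4$ | 37 |
| $(-1,6)$ | 18 | 72 | 4 | 12 | 29 |
| $(0,9)$ | 18 | 72 | 8 | 8 | 4 |
| $(0,0)$ | 45 | 45 | 8 | 8 | 85 |

A step that undoes the previous one increases $f$, so it is never improving.

*The first poll.* The state is in row $(-2,9)$, and $e_3$ would undo the tick. The improving fine directions are $e_4,-e_5,\dots,-e_n$. Among them $e_4$ comes first in both orders (2.1) and gives the largest decrease, with $\Delta(e_4)=-2\varepsilon+O(\varepsilon^2)$. Hence every standard rule selects $e_1$, $e_2$ or $e_4$. By (2.3),

$$\Delta(e_i)=-p_i+O(\varepsilon),\qquad i=1,2 .$$

Since $e_1,e_2,e_4$ appear in this order in both lists (2.1), the following holds for all three rules.

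* If $e_4$ is selected, then $\Delta(e_1),\Delta(e_2)\ge-3\varepsilon$. This gives the condition of Case 0.
* If $e_1$ is selected, then $\Delta(e_1)<\varepsilon^7$. This gives the condition of Case 1.
* If $e_2$ is selected, then $\Delta(e_2)\le\Delta(e_1)+2\varepsilon^7$. This gives the condition of Case 2.

*The next steps.* In Case 0 we also have $\Delta(e_3)\ge-\varepsilon^7$, because $e_3$ is not improving. Each step along $e_4$ raises $\Delta(e_1)$, $\Delta(e_2)$ and $\Delta(e_3)$ by exactly $9\varepsilon$, $4\varepsilon$ and $2\varepsilon$. From the first such step on, all three are at least $\varepsilon$.

In Case 2 the state is in row $(2,9)$, and $-e_2$ would undo the previous step. No coarse direction is improving, and $-e_4$ is selected among $-e_4,\dots,-e_n$. Each step along $-e_4$ raises $\Delta(-e_2)$ by $4\varepsilon$. From the first such step on, $\Delta(-e_2)\ge3\varepsilon$.

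In Case 1 the state is in row $(7,6)$, and $-e_1$ would undo the previous step. The improving directions are $-e_2,-e_4,\dots,-e_n$. Every standard rule selects $-e_2$, which leads to row $(3,6)$. There the same directions are improving, and $-e_2$ is selected again. This leads to row $(-1,6)$.

*Relaxation.* In all three cases, no coarse direction is improving while $r_1$ moves from its present value to $O(\varepsilon)$ and $r_2$ then moves to $O(\varepsilon)$. This follows by interpolating the table, the zero entries having just been treated.

It remains to check that the algorithm follows this path. While $|r_1|>K\varepsilon$, the direction among $\pm e_4$ that reduces $|r_1|$ decreases $q$ by at least $(K-1)\varepsilon^2\ge11\varepsilon^2$. The other improving directions, $-e_5,\dots,-e_n$, come later in both orders and decrease $q$ by at most $10\varepsilon^2$. So $|r_1|$ is reduced to at most $K\varepsilon$, and subsequent fine steps keep it there.

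Next, while $r_2>K\varepsilon$, the direction $-e_5$ decreases $q$ by at least $(K-1)\varepsilon^3$. The directions $-e_6,\dots,-e_n$ come later in both orders and decrease $q$ by at most $\varepsilon^3w/A\le650\varepsilon^3/A$. So only $\pm e_4$ and $-e_5$ are selected, and $w$ is unchanged.

No iteration in this stage is unsuccessful. By Lemma 3.1 the stage ends, with $|r_1|,|r_2|\le K\varepsilon$. Items 2 and 3 of Definition 3.2 then hold, as does the second alternative of item 4.

**The case $\gamma=2$.** Now $r_j=A+O(\varepsilon)$ for $j\ge3$, and $w=400+O(\varepsilon)$. At the first poll, a step along $\pm e_3$ changes $t$ by $2$, so

$$\Delta(\pm e_3)=4\tau\mp2(485-s)+O(\eta)>400 .$$

For the other directions this poll is the same as before. It selects $e_4$, $e_1$ or $e_2$ under the conditions of Case 0, 1 or 2, respectively, and the step size becomes $2$.

In Case 1 the next poll has $(r_1,r_2)=(7,6)+O(\varepsilon)$. Up to $O(\eta)$,

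$$\Delta(e_1)=270,\quad \Delta(-e_1)=90,\quad \Delta(e_2)=88,\quad \Delta(-e_2)=-24,\quad \Delta(\pm e_3)\ge16\tau-4|440-s|>3000 .$$

The improving fine directions are $-e_4,\dots,-e_n$. Every standard rule selects $-e_2$, which gives $(r_1,r_2)=(-1,6)+O(\varepsilon)$ and $\alpha=4$.

In all three cases, $(x_1,x_2)$ has now moved as claimed. We have $\alpha\ge2$ and, up to $O(\varepsilon)$, $|r_1|\le2$ and $6\le r_2\le9$. During the following quiet iterations, as long as $\alpha\ge2$, Lemma 3.1 gives, up to $O(\varepsilon\alpha)$,

$$|9r_1-3r_2|\le45,\qquad |4r_1|\le8,\qquad |-2r_1+9r_2+w-s|\le494 .$$

Hence, up to $O(\eta\alpha^2)$,

$$\Delta(\pm e_1)\ge45\alpha^2-45\alpha,\qquad \Delta(\pm e_2)\ge8\alpha^2-8\alpha,\qquad \Delta(\pm e_3)\ge970\alpha^2-988\alpha .$$

Each right-hand side is at least $4\alpha^2$, so the iterations remain quiet while $\alpha\ge2$. By Lemma 3.1, an unsuccessful iteration eventually reduces $\alpha$ to $1$. At that moment $|r_j|\le2\varepsilon$ for all $j$, and items 2–4 of Definition 3.2 hold. □

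### 3.3. An invariant cone.

LEMMA 3.5. *The state reached in Lemma 3.4 is ready.*

*Proof.* Only item 1 remains to be proved. Let $s,p$ be the values before the tick and $s',p'$ the new values. In Case $m$,

$$s'=s-\varepsilon a,\qquad p'=p+\varepsilon a\,v_m,$$

where $v_m$ is computed from the table in Section 2.1.

| $m$ | $v_m$ | $L_1(v_m)$ | $L_2(v_m)$ | $L_3(v_m)$ |
|---|---|---|---|---|
| 0 | $(1,3)$ | $-1$ | $9/4$ | $-1/5$ |
| 1 | $(-9,-7)$ | $9$ | $-1/4$ | $-11/5$ |
| 2 | $(31,23)$ | $-31$ | $-1/4$ | $39/5$ |

In each case two of the three forms decrease by at least $\varepsilon a/5$. For these forms,

$$L_i(p')\le\eta s-\varepsilon a/5\le\eta s' .$$

The remaining form increases by at most $9\varepsilon a$. By Lemma 3.4, it was well below $\eta s$ beforehand:

$$\begin{aligned}
\text{Case 0:}\quad&L_2(p)=p_2+\tfrac34L_1(p)\le\tfrac34\eta s+O(\varepsilon a),\\
\text{Case 1:}\quad&L_1(p)=-p_1\le O(\varepsilon a),\\
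\text{Case 2:}\quad&L_3(p)=(p_1-p_2)+\tfrac45L_2(p)\le\tfrac45\eta s+O(\varepsilon a).
\end{aligned}$$

Its new value is at most $\frac45\eta s+O(\varepsilon a)$. Since $a\le s/240$ and $\varepsilon=\eta^2$, this is at most $\eta s'$ for small $\eta$. □

### 3.4. Convergence results.

Let

$$\mathcal C=\{x\in\mathbb R^n:\ N(p)<\eta s\}.$$

This is a nonempty open convex cone with apex at the saddle.

THEOREM 3.6. *Let $n\ge6$ and $\gamma\in\{1,2\}$, and let $q$ be given by (2.2) with $\eta$ sufficiently small. There are constants $\delta,\kappa,R>0$ with the following property. Let Assumption 3.1 hold, and run Algorithm 2.1 with any standard polling rule from*

$$x_0\in\mathcal C,\qquad \alpha_0\ge\kappa\|x_0\|.$$

*Then the iterates converge R-linearly to the origin, and the step sizes converge R-linearly to zero. Every evaluated point has norm at most $R\alpha_0$.*

*Proof.* For $\kappa$ large enough, the initial state is ready. By Lemmas 3.3–3.5 there are infinitely many ticks, each satisfying (3.2). Each tick multiplies $s$ by

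$$1-\varepsilon a/s\le1-\varepsilon/490 .$$

Consider the iterations from one tick to the next, and let $s$ be the value before the first of the two. At that moment $(r,s,p)=O(s)$. The tick and the coarse steps after it have length $O(s)$, and the remaining iterations are quiet. By Lemma 3.1, all these iterates have norm at most $Rs$. Hence successful steps have length at most $Rs$, and all the step sizes are at most $Rs$.

By the proofs of Lemmas 3.3 and 3.4, these step sizes are also at least $s/1000$. The iterates therefore lie on a translated lattice of spacing at least $s/1000$, inside a ball of radius $Rs$. Since $f$ decreases strictly at successful iterations, their number is bounded independently of the tick. The bounds on the step size then bound the number of unsuccessful iterations.

Consecutive ticks are thus a bounded number of iterations apart, which proves both statements on R-linear convergence. Before the first tick, Lemma 3.1 bounds the iterates by $R\|x_0\|$, and hence the step sizes by $R\alpha_0$. Together with the bounds above, this gives the last assertion. □

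The theorem covers sufficient decrease with $\rho(\alpha)=c\alpha^2$ for any $c>0$, by taking $(c/\delta)q$ as the objective. A linear change of variables gives the same result for polling along the columns of $[B\ \ {-B}]$, for any nonsingular $B$.

## 4. Consequences for random starting points.

### 4.1. Saddles that attract.

We first show that the example is stable, also for bound constrained problems.

COROLLARY 4.1. *Let $q,\delta,\kappa,R$ be as in Theorem 3.6. Fix $\alpha_0>0$ and a box $\Omega$ that contains the ball of radius $(R+1)\alpha_0$ around the origin. Every $f$ in some neighborhood of $q$ in $C^2(\Omega)$ has a nondegenerate interior saddle $x_*$ with the following property. Algorithm 2.1, with a standard polling rule and $\rho(\alpha)\le\delta\alpha^2$, converges to $x_*$ from every point of*

$$x_*+\{x\in\mathcal C:\ \|x\|<\alpha_0/\kappa\}.$$

*In particular, a uniform start in $\Omega$ leads to $x_*$ with a probability that is bounded away from zero over this neighborhood.*

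*Proof.* By the implicit function theorem, every $f$ close enough to $q$ has a critical point $x_*$ with $\|x_*\|<\alpha_0$, whose Hessian has the same inertia as that of $q$. If $\|\nabla^2f-\nabla^2q\|\le2\delta$ on $\Omega$, Taylor's theorem gives

$$|f(x_*+x)-f(x_*)-q(x)|\le\delta\|x\|^2\qquad\text{for }\|x\|\le R\alpha_0 .$$

Extend $x\mapsto f(x_*+x)-f(x_*)$ by $q$ outside this ball and apply Theorem 3.6. No point outside the ball is evaluated, so the extension does not affect the run. □

Adding a small random linear term to the objective is therefore no remedy either. On a suitable feasible region, convergence to the saddle is even the typical outcome.

COROLLARY 4.2. *Let $n\ge6$, $\gamma\in\{1,2\}$ and $\theta>0$. There are a quadratic $q$, a polytope $\Omega$ containing a nondegenerate saddle of $q$ in its interior, and $\alpha_0>0$ with the following property. Algorithm 2.1, with simple decrease and a standard polling rule, converges to the saddle from a subset of $\Omega$ of relative volume at least $(1+\theta)^{-5}$.*

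*Proof.* Take $q$ from (2.2), with $\eta$ small also in terms of $\theta$, and let

$$\Omega=\{x:\ |r_j|\le1\ \text{for all } j,\quad s\le\varepsilon,\quad N(p)\le(1+\theta)\eta(s+\theta\varepsilon)\}.$$

This is a polytope with the origin in its interior. The area of $\{p:N(p)\le u\}$ is proportional to $u^2$. Integrating over $s$ shows that $\Omega\cap\mathcal C$ has relative volume $(1+\theta)^{-5}$. Take $\alpha_0=\kappa\max_{x\in\Omega}\|x\|$.

We check that the unconstrained run from any $x_0\in\Omega\cap\mathcal C$ stays in $\Omega$. Since $f=q$, an accepted fine step reduces the corresponding $|r_j|$. At a tick and during the coarse steps after it, $r=O(a)=O(\varepsilon)$. Hence $|r_j|\le1$ throughout. Moreover $0<s\le\varepsilon$.

Before each tick $N(p)\le\eta s$. Until the next tick, $p$ and $s$ change by $O(\varepsilon a)=O(\eta^2s)$. Thus $N(p)\le(1+O(\eta))\eta s$ at every iterate, and all iterates are feasible.

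The constraints therefore reject only trial points that the unconstrained run does not select. The two runs coincide, and Theorem 3.6 applies. □

On this problem, $m$ searches from independent uniform starts all converge to the saddle with probability at least $(1+\theta)^{-5m}$. In that event no merging rule that only discards searches can produce a local minimizer.

The same conclusion holds for GLODS with one random initial point and no later search points, by the observation in Section 2. Our results do not cover GLODS with a search step that keeps adding new points, since such points may replace the trapped search.

### 4.2. Saddles that are avoided.

The next result gives a condition that every attracting saddle must satisfy. It holds in all dimensions and for any rule that selects an improving direction.

PROPOSITION 4.3. *Let $f$ be $C^2$ near an interior critical point $x_*$ with nonsingular Hessian $H$, and let*

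$$P=\{y\in\mathbb R^n:\ |(Hy)_i|\le H_{ii}/2\ \text{for all } i\}.$$

*Fix $\alpha_0$ and use simple decrease. If $P+\mathbb Z^n\ne\mathbb R^n$, then the starting points from which Algorithm 2.1 converges to $x_*$ form a null set. This is the case if some $H_{ii}\le0$, or if $|\det H|>\prod_iH_{ii}$.*

*Proof.* Suppose that the iterates converge to $x_*$. If the step sizes were bounded away from zero, the iterates would lie on a translated lattice and be eventually constant, which would force $\alpha_k\to0$. Hence $\inf_k\alpha_k=0$.

For each $m\ge0$ there is therefore a first unsuccessful iteration with step size $\alpha=2^{-m}\alpha_0$. Let $z_m$ be the iterate there. All earlier step sizes are multiples of $\alpha$, so

$$y_m:=\frac{z_m-x_*}{\alpha}\equiv2^m\,\frac{x_0-x_*}{\alpha_0}\pmod{\mathbb Z^n}.$$

The inequalities $f(z_m\pm\alpha e_i)\ge f(z_m)$ give $|\partial_if(z_m)|\le\alpha(H_{ii}/2+o(1))$. Also $\nabla f(z_m)=H(z_m-x_*)+o(\|z_m-x_*\|)$. Since $H$ is nonsingular, $(y_m)$ is bounded and all its limit points lie in $P$.

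The doubling map on the torus $\mathbb R^n/\mathbb Z^n$ is ergodic [17]. For almost every $x_0$, the sequence $2^m(x_0-x_*)/\alpha_0$ therefore accumulates at every point of the torus. Such a starting point cannot lead to $x_*$ unless $P+\mathbb Z^n=\mathbb R^n$.

Finally, $P$ has volume zero if some $H_{ii}\le0$, and volume $\prod_iH_{ii}/|\det H|$ otherwise. The integer translates of a set of volume less than one cannot cover $\mathbb R^n$. □

## 5. Conclusions.

In dimension six and above, a random starting point does not protect compass search from nondegenerate saddles. This holds under the standard polling rules, with step halving and with or without step doubling, on an open set of smooth functions. The iterates and the step sizes converge linearly, so the usual stopping test gives no warning. A multistart method that counts its surviving compass searches as local minimizers needs an additional safeguard, such as the richer trial sets of [2, 3, 6, 8].

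Several questions remain open. We do not know whether attracting nondegenerate saddles exist in dimensions two to five, or under random or dynamic polling orders. We have also made no attempt to optimize the scaling: the smallest diagonal entry of our Hessian is $\eta^{12}$. It would be useful to know the smallest condition number at which a saddle can attract compass search.
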